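# All or Nothing: Definable Link Deletion on Finite Connected Undirected Graphs without Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Li's definable sabotage modal logic $\mathrm{S}_d\mathrm{ML}$, an agent may delete the links from her position to all points satisfying a formula. In general the logic can neither count successors nor measure cycles. We ask what it can tell about a finite connected simple undirected graph in which every point has at least two neighbours. If the valuation is constant or a proper two-colouring, the theory of the model records only which colours occur. Under every other valuation, the theory determines the model up to isomorphism among such graphs. Consequently, deciding whether two such models have the same theory is equivalent to the graph isomorphism problem. The proof manufactures names for points from the fact that every actual deletion changes the theory. It recovers what the deletions destroy by graph reconstruction.

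**Keywords:** Modal Logic, Link Deletion, Bisimulation, Graph Isomorphism, Graph Reconstruction

## 1. Introduction

A visitor explores a network of mutual friendships. At each member she can read some attributes, follow a link, or delete that member's outgoing links to everyone fitting a description. She cannot leave labels. Can she discover the shape of the network? Consider these two, where $p$ is the only attribute:

```
     p              p --- o
    / \            /       \
   o---o          o         o
                   \       /
                    o --- p
```

They are bisimilar, so walking alone does not help. But suppose she moves from $p$ to a neighbour and deletes its link to the point without $p$. In the triangle, three further steps can bring her back to the damaged point. In the hexagon they cannot. In the logic $\mathrm{S}_d\mathrm{ML}$ of Li [1], her experiment is the formula
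$$\Diamond[-\neg p]\Diamond\Diamond\Diamond(\neg p\land\Box p).$$

It is not clear how far such experiments go. A cut cannot separate successors that fit the same descriptions. A damaged point may look like an undamaged one. Above all, a cut destroys part of what the visitor wants to inspect. Li shows that the logic cannot count successors or define the length of a cycle [1, Examples 5 and 6]. His first counterexample has points of degree one, and his second has a constant valuation. We show that on undirected graphs, excluding these two phenomena (and the two-coloured version of the second) leaves nothing hidden.

A *network* is a finite connected model with a symmetric irreflexive relation. A *leaf* is a point with exactly one neighbour. A network is *leafless* if every point has at least two neighbours. The *colour* of a point is the set of atoms true there, and a *junction* is a point with two successors of different colours. A network without junctions has a constant valuation or is properly two-coloured. The *theory* of a network is the set of $\mathrm{S}_d\mathrm{ML}$ formulas true at all its points.

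**Theorem 1 (All or Nothing).** *Let $\mathcal M$ and $\mathcal M'$ be leafless networks.*

(a) *If $\mathcal M$ has no junction, then they have the same theory iff $\mathcal M'$ has no junction and uses the same colours.*

(b) *If $\mathcal M$ has a junction, then they have the same theory iff they are isomorphic.*

So one point with two differently coloured neighbours exposes the entire graph, although the valuation need not single out any point.

**Outline of the Paper.** Section 2 fixes the logic and proves part (a). Section 3 contains two reconstruction arguments. Section 4 shows how to explore a network from a named point, and Section 5 shows how to obtain a name. Section 6 proves part (b), and Section 7 gives consequences and limits. Sections 8 and 9 discuss related work and open problems.

## 2. Language, Semantics and Basic Facts

### 2.1 Language and Semantics

**Definition 1 (The logic [1]).** Formulas are given by
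$$\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid\Box\varphi\mid[-\varphi]\varphi .$$
The formula $[-\varphi]\psi$ is true at $w$ in $\mathcal M$ iff $\psi$ is true at $w$ after deleting every link $w\to v$ with $\mathcal M,v\vDash\varphi$. The other clauses are standard.

We call this update *cutting* $\varphi$ at $w$. *Keeping* $\varphi$ means cutting $\neg\varphi$. A cut does not affect links into $w$ from other points. A successor $v$ of $w$ *links back* if $v\to w$. We write $\Diamond^{\le t}\varphi$ for $\bigvee_{0\le i\le t}\Diamond^i\varphi$.

All models are finite. Only finitely many colours occur in any argument, so we treat colours as Boolean formulas. Truth depends only on the points reachable from the evaluation point, and we discard the others.

Pointed models are *equivalent*, written $\equiv$, if they satisfy the same formulas. We omit the models when they are clear. On finite models, $\equiv$ coincides with Li's d-bisimilarity [1, Theorems 2 and 3].

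### 2.2 Basic Facts

**Fact 1 (Copying moves).** *If $w\equiv w'$, then each successor of $w$ is equivalent to a successor of $w'$, and cutting the same formula at $w$ and $w'$ preserves equivalence. On any finite set of pointed models, every $\equiv$-invariant property is expressed by a formula.*

*Proof.* For the last claim, take a Boolean combination of formulas separating the inequivalent pairs. The claim about successors follows by prefixing $\Diamond$. The claim about cuts follows by prefixing $[-\varphi]$. ∎

Thus a sequence of steps and cuts can be *copied* from any equivalent pointed model. In particular, two networks have the same theory iff some point of one is equivalent to some point of the other.

**Fact 2 (Deletion changes the theory).** *If $(\mathcal N,v)$ results from $(\mathcal M,w)$ by steps and cuts, and some link is actually deleted, then $(\mathcal N,v)\not\equiv(\mathcal M,w)$.*

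*Proof.* Let $h(\mathcal M,w)$ be the largest number of link-deleting cuts in a sequence of steps and cuts from $(\mathcal M,w)$. This number is finite. Cutting $\varphi$ deletes a link iff $\Diamond\varphi$ holds, so $h$ is $\equiv$-invariant by Fact 1. But $h(\mathcal M,w)>h(\mathcal N,v)$. ∎

A *fork* is a point with two inequivalent successors. Being a fork and being a junction are both $\equiv$-invariant. A pointed model is *uniform* if no dead end is reachable and all infinite walks from its point show the same sequence of colours, its *trace*.

**Fact 3 (Uniform models).**

(a) *Uniform pointed models with the same trace are equivalent. In particular, no fork is reachable in them.*

(b) *Let $u_0\to\dots\to u_n$, with $n\ge1$ and $u_n\equiv u_0$. If none of $u_0,\dots,u_{n-1}$ is a fork, then the model is uniform at $u_0$.*

*Proof.* (a) Use induction on formulas, for all traces at once. The successors of the two points are all uniform with one trace, which handles $\Box$. For $[-\varphi]\psi$, these successors all agree on $\varphi$. So the cut either deletes nothing in both models or leaves two dead ends of the same colour.

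(b) By Fact 1 and induction, every point reached in $i$ steps is equivalent to $u_{i\bmod n}$. ∎

*Proof of Theorem 1(a).* A leafless network without junctions is uniform at each point, with a trace $c,c',c,c',\dots$, where possibly $c=c'$. So Fact 3(a) gives one direction. The other holds because colours and junctions are invariant. ∎

## 3. Recovering a Graph from Its Cuts

This section is purely combinatorial. In the following definition, $K$ will be the intact part of a network, and $H_j$ will record the neighbours of the $j$-th point taken out of it.

**Definition 2 (Layout).** A *layout* $L=(K,r,H_0,\dots,H_k)$ consists of a network $K$, a *root* $r\in K$, and sets $H_j\subseteq K-r$. A *free leaf* is a leaf of $K$, other than $r$, that lies in no $H_j$. Removing the free leaves gives $L^\circ$. We write $L\approx L'$ if $L^\circ\cong L'^\circ$. Isomorphisms preserve the root, the colours and each $H_j$.

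For $x\in K-r$, let $K_x$ be the component of $K-x$ containing $r$. We use two operations.

- For $x\in H_k$, the layout $L\setminus x$ is $L$ with $x$ taken out of $H_k$.
- The layout $L/x$ is $(K_x,r,H_0\cap K_x,\dots,H_k\cap K_x,H_{k+1})$, where $H_{k+1}$ is the set of neighbours of $x$ in $K_x-r$.

Suppose $x$ is not a free leaf. The free leaves of $L/x$ are exactly those of $L$ that lie in $K_x$. Hence $L^\circ$ consists of two parts glued at $x$:

- the *card* $C(x)$, induced on $x$ and the points of $(L/x)^\circ$;
- the *shadow* $S(x)$, induced on the points of $L^\circ$ outside $K_x$, and rooted at $x$.

Points $x$ of $L$ and $x'$ of $L'$ are *alike* if they agree on colour, on membership in each $H_j$, and on adjacency to the root. If they are alike and $L/x\approx L'/x'$, then $C(x)\cong C(x')$ with $x\mapsto x'$. In that situation, $S(x)\cong S(x')$ implies $L\approx L'$. We give two ways of comparing the shadows.

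**Fact 4 (Two cuts).** *Let $x\in H_k$ and $x'\in H'_k$ be alike. If $L/x\approx L'/x'$ and $L\setminus x\approx L'\setminus x'$, then $L\approx L'$.*

*Proof.* Take $x$ and $x'$ out of $H_k$ and $H'_k$. Identify the resulting cards as $C$, and call the shadows $S$ and $S'$. Then $(L\setminus x)^\circ=C\cup S$, unless $x$ has become a free leaf, in which case it is $C-x$ and $S=\{x\}$. So $S=\{x\}$ iff $(L\setminus x)^\circ$ has at most $|C|$ points. If one shadow is trivial, then both are, and we are done. Otherwise $C\cup S\cong C\cup S'$. Put $n=|S|-1=|S'|-1$.

A *branch* of a rooted graph is a pair $(u,D)$, where $D$ is a component of the graph minus $u$ that does not contain the root. Its size is $|D|$. Its type is the isomorphism type of the labelled graph on $D\cup\{u\}$, rooted at $u$. The branches of $C\cup S$ are:

- the branches of $S$;
- the branches $(u,D)$ of $C$ with $x\notin D$;
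- branches with $S\subseteq D$, which have size greater than $n$.

The same holds for $S'$. Therefore $S$ and $S'$ have equally many branches of every type.

Call the branches $(x,D)$ of $S$ its *top branches*. Every other branch of $S$ lies within exactly one top branch, which is larger. The number of branches of a given type within a top branch depends only on the type of that top branch. By downward induction on size, $S$ and $S'$ have equally many top branches of every type. Hence $S\cong S'$. ∎

**Fact 5 (Cards at the root).** *Let $L=(K,r,\emptyset)$ and $L'=(K',r',\emptyset)$. Let $N$ and $N'$ be the sets of non-leaf neighbours of the roots. Call $z\in N$ and $z'\in N'$ partners if they are alike and $L/z\approx L'/z'$. Suppose every point of $N$ and of $N'$ has a partner. Then $|N|=|N'|$, and if $|N|\ge2$, then $L\approx L'$.*

*Proof.* Let $\tau(z)$ be the type of $S(z)$. Let $\mu$ and $\mu'$ be the multisets of these types over $N$ and $N'$. In $C(z)$, the neighbours of $r$ are exactly the points of $N$. For $u\in N-z$, the shadow $S(u)$ consists of $u$ and the components of $C(z)-u$ avoiding $r$. So partners satisfy
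$$\mu-\tau(z)=\mu'-\tau(z').$$
This gives $|N|=|N'|$.

Suppose $\tau(z)\ne\tau(z')$ for some partners. Then $\mu$ has more copies of $\tau(z)$ than $\mu'$ has. Since $\mu-\tau(u)\subseteq\mu'$ for every $u\in N$, all members of $\mu$ equal $\tau(z)$. Likewise all members of $\mu'$ equal $\tau(z')$. For $|N|\ge2$ this contradicts the displayed equation. So partners have isomorphic shadows. ∎

## 4. Exploring from a Named Point

We now implement the two operations by cuts. Points taken out of $K$ form a one-way chain $x_k\to\dots\to x_1\to r$. Each is recognized by its distance along the chain, and the chain returns the visitor to the root.

### 4.1 Sites and Stages

**Definition 3 (Site).** A *site* is a model made of:

- a network $U$;
- a path $m=m_0,\dots,m_t$ of two-way links, with $t\ge0$, that meets $U$ exactly in the *initial root* $m_t$;
- a set $O$ of further points.

Every other link runs inside $O$ or between $O$ and $m$. The successors of $m$ in $O$ are the *exits*, and there is at least one.

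**Definition 4 (Stage).** A *stage* consists of a model, a path $m_0,\dots,m_t=r$, a layout $L=(K,r,H_0,\dots,H_k)$ with $H_0=\emptyset$, and a chain $x_1,\dots,x_k$. We put $x_0=r$. The first stage is the site with the layout $(U,m_t,\emptyset)$. The other stages arise by the following operations.

- **Release** $x\in H_k$. Delete $x\to x_k$ and pass to $L\setminus x$.
- **Retire** $x$, where either $x\in H_k$, or $k=0$ and $x$ is a non-leaf neighbour of $r$ in $K$. Delete all links from $x$ except $x\to x_k$, put $x_{k+1}=x$, and pass to $L/x$. This gives the *intermediate model*. Then, if $k\ge1$ and $r\ne m$, delete the link $r\to x$ if there is one.
- **Forget**, if $k\ge1$ and $H_k=\emptyset$. Drop $x_k$ from the chain and $H_k$ from the layout. No link changes.
- **Advance**, if $k=0$ and $r$ has exactly one non-leaf neighbour $z$ in $K$. Extend the path by $z$, make $z$ the root, and remove the old root and its leaves from $K$. No link changes.

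Induction on the operations gives the following description of the reachable points of a stage.

- **(S1)** The successors of $u\in K-r$ are its neighbours in $K$ and the $x_j$ with $u\in H_j$.
- **(S2)** A retired point has exactly one successor. Following successors leads through retired points to the point that was the root when it retired.
- **(S3)** The successors of $r$ are its neighbours in $K$, some retired points, and either $m_{t-1}$ or, when $t=0$, the exits.
- **(S4)** Outside $O\cup\{m\}$, only retired points and members of the $H_j$ have successors that do not link back. A successor of $m$ outside $O$ links back or was retired while $m$ was the root.
- **(S5)** The two links between a root and a point retired as $x_1$ are never deleted. Hence the initial root never loses its last link into $U$.

**Definition 5 (Name).** A *name* for a site is a pair of formulas $(\lambda,\varepsilon)$ such that:

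1. In every stage, $\lambda$ is true at $m$ and false at all reachable points outside $O\cup\{m\}$.
2. In every stage and intermediate model, $\varepsilon$ is true at the exits and false at the successors of $m$ outside $O$ that link back.

### 4.2 Copying an Exploration

Fix two sites with a common name. Two of their stages are *matched* if they have the same $t$ and $k$ and equivalent roots.

**Fact 6.** *In matched stages, for every point $x$ that may retire there is an alike and equivalent point $x'$ that may retire. Retiring $x$ and $x'$ gives equivalent roots in the intermediate models, and then matched stages. If $k\ge1$, releasing them also gives matched stages.*

*Proof.* Put $\nu=\Diamond^{\le t}\lambda$. This formula holds at $r$, and at $m_{t-1}$ if $t>0$. It fails on $K-r$ and on the chain. Define
$$\eta_0=\nu,\qquad\eta_{j+1}=\neg\nu\land\Box\eta_j .$$
By (S1), (S2) and induction, within $K$ and the chain $\eta_j$ holds exactly at $x_j$. The one exception is that $\eta_1$ also holds at free leaves adjacent to $r$, and only $r$ sees those. So for $u\in K-r$ and $j\le k$, the formula $\Diamond\eta_j$ says that $u\to x_j$. The same holds in the other stage.

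Walk from $r$ to $x$ along a simple path in $K$, and copy the walk. The first point after $r$ is a fork, since it sees $r$ and a point failing $\nu$. It fails $\nu$, and it fails $\varepsilon$ if $t=0$. By (S2) and (S3), its copy lies in $K'-r'$. The later copies fail $\nu$, so they stay in $K'-r'$ or on the chain. Since $x$ is a fork, its copy $x'$ lies in $K'-r'$. The formulas $\Diamond\eta_j$ show that $x$ and $x'$ are alike and that $x'$ may retire.

To release, cut $\eta_k$ and walk back to $r$ along the same path. The copied walk stays within $K'$ and the chain, and ends at a point satisfying $\nu$. That point is $r'$.

To retire, keep $\eta_k$ and take the $k+1$ forced steps to the roots. It remains to delete $r\to x$ and $r'\to x'$ when $k\ge1$ and $t>0$. In the intermediate model, $m$ is reachable from $x$, and $\varepsilon$ shows that $m$ is a fork. Suppose $x$ were equivalent to a point on a two-way link, in either model. Copying two steps along that link would give $x\equiv x_{k-1}$. By Fact 3 no fork would be reachable from $x$, a contradiction. The same holds for $x'$. All other successors of the roots link back. So Fact 1 gives a formula separating $x,x'$ from those successors, and we cut it. ∎

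**Theorem 2 (A name suffices).** *Matched stages of two sites with a common name have layouts $L\approx L'$.*

*Proof.* Use lexicographic induction on $(|K|,\sum_j|H_j|,k)$.

Let $k\ge1$. If $H_k\ne\emptyset$, combine Fact 6, the induction hypothesis and Fact 4. Otherwise $H'_k=\emptyset$ by Fact 6, and we apply Forget on both sides.

Let $k=0$. Fact 6 and the induction hypothesis supply the partners required by Fact 5. This settles the case $|N|\ge2$. If $|N|=0$, then $L^\circ$ and $L'^\circ$ are single points of the same colour. If $|N|=1$, the two non-leaf neighbours are equivalent by Fact 6, so Advance gives matched stages. Apply the induction hypothesis and put the old roots back. ∎

## 5. Making a Name

A damaged point is hard to name, because later cuts may produce similar damage elsewhere. We use a test instead: *can I, by cutting here, reduce the model to this particular remainder?* Fact 2 will show that only the intended point passes.

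A pair of formulas $(\gamma,\delta)$ is *exclusive* if no model has a two-way link between a $\gamma$-point and a $\delta$-point. For every formula $\sigma$ and $n\ge0$, the pairs
$$(\neg\sigma,\ \Box\sigma)\qquad\text{and}\qquad(\top,\ \Box^n(\neg\sigma\land\Box\Box\sigma))$$
are exclusive, as one sees by walking back and forth along the link.

**Definition 6 (Anchor).** Consider a site with a single exit $e$. It is *anchored* by an exclusive pair $(\gamma,\delta)$ if $m\vDash\gamma$ and $e\vDash\delta$ in every model obtained by deleting links inside $U$ without taking from the initial root its last link into $U$. Its *tail* $(J,m)$ results from deleting all links from $m$ except $m\to e$.

The reachable part of the tail lies in $O\cup\{m\}$, so it is the same at every stage.

**Theorem 3 (Anchors give names).** *Two sites that are anchored by the same pair and have equivalent tails have a common name.*

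*Proof.* Take $\varepsilon=\delta$, which works by (S5). Say that a point *passes* if it satisfies $\gamma\land\Diamond\delta$ and if keeping $\delta$, followed by some further cuts at the same point, produces a pointed model equivalent to $(J,m)$. Passing is $\equiv$-invariant, and there are finitely many stages. So one formula $\lambda$ expresses it in all stages of both sites. We check condition 1 of Definition 5, using the following claim. A path is *forced* if each of its points before the last has exactly one successor.

*Claim.* Let $Z$ arise from the site by deletions as in Definition 6. Suppose every successor of $m$ other than $e$ links back or begins a forced path to $m$. Then $m$ passes in $Z$.

To prove this, keep $\delta$ at $m$. This retains $e$ and removes the successors that link back. As long as $m$ is a fork, cut a formula false at $e$ and true at some other successor. Eventually $m$ is not a fork. If only $e$ remains, we have the tail. Otherwise $m$ lies on a closed walk without forks, so the model is uniform at $m$ by Fact 3(b). The tail is then uniform with the same trace, and Fact 3(a) proves the claim.

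By (S2), (S4) and the claim, $m$ passes in every stage.

Now suppose that a reachable point $v\notin O\cup\{m\}$ passes, with result $(Z,v)\equiv(J,m)$. By exclusivity, no successor of $v$ in $Z$ links back, and there is at least one successor. By (S1) and (S4), there are two possibilities:

- $v$ is retired, and nothing was deleted;
- $v\in K-r$, and its remaining successors lie on the chain.

In both cases $m$ is reachable from $v$ in $Z$, and $Z$ is a model as in Definition 6.

Some successor of $m$ links back in $Z$. If $r\ne m$, take $m_1$. If $r=m$, take the first point ever retired. This point differs from $v$, and (S5) applies to it. In either case this successor fails $\delta$, so $m$ is a fork in $Z$. By Fact 3, distinct points of the chain are therefore inequivalent in $Z$.

The point $v$ is not a fork in $Z$, since $m$ is not one in $J$. Hence $v$ has exactly one successor in $Z$. If $v\in K-r$ is a successor of $m$, then $r=m$, so $v$ begins a forced path to $m$. Since only links from $v$ have changed, the claim applies to $Z$.

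Starting from $(Z,v)$, we can thus walk to $m$ and make cuts that produce a pointed model equivalent to $(J,m)$, and hence to $(Z,v)$. The first of these cuts deletes a link. This contradicts Fact 2. ∎

## 6. From a Junction to an Isomorphism

The remaining task is to obtain a name without losing information. The argument depends on whether the two colours seen at a junction meet again around a cycle.

### 6.1 Models with a Visible One-Way Link

Let $L=(K,r,H_0,\dots,H_k)$ be a layout, where now $H_0$ may be nonempty. Add coloured points $x_1,\dots,x_k$, and put $x_0=r$. The *model of $L$* has the links of $K$, the links $x_j\to x_{j-1}$, and the links $u\to x_j$ for $u\in H_j$.

Fix a literal $\sigma$. The model is *marked* if all neighbours of $r$ in $K$ satisfy $\sigma$, while the points of $H_0$, and $x_1$ if it exists, fail $\sigma$. It is *active* if some $H_j$ is nonempty. A marked model is active iff a point satisfying $\neg\sigma\land\Diamond\Box\sigma$ is reachable from any given point of $K$. Indeed, $x_1$ and the points of $H_0$ satisfy this formula, and no point of a network does. So marked models that are equivalent at points of $K$ and $K'$ are both active or both inactive.

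**Theorem 4.** *If two active marked models with the same $k$ have equivalent roots, then $L\approx L'$.*

*Proof.* Consider the exclusive pairs
$$(\gamma_0,\delta_0)=(\neg\sigma,\Box\sigma),\qquad(\gamma_j,\delta_j)=(\top,\ \Box^{j-1}(\neg\sigma\land\Box\Box\sigma))\quad(j\ge1).$$
Deleting links never makes one of these formulas false. Each $x_j$ satisfies $\delta_j$.

Since $|K|\ge2$, every point of $K$ lies on a two-way link. So for $j\ge1$, the formula $\delta_j$ fails on $K$ and at each $x_i$ with $i<j$. Boolean combinations of $\delta_1,\dots,\delta_k$ therefore define $K$ and each of $x_1,\dots,x_k$. Prefixing $\Diamond$ then defines $H_1,\dots,H_k$ within $K$. The set $H_0$ consists of the $\neg\sigma$-points of $K$ with a $\Box\sigma$-successor in $K$, and that successor is $r$. These definitions are the same in both models. Among the successors of a point of $H_k$, only $x_k$ satisfies $\delta_k$.

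Use the induction measure of Theorem 2. If $H_k=\emptyset$, then $H'_k=\emptyset$ and $k\ge1$, and we drop $x_k$. Otherwise walk to some $x\in H_k$. Its copy $x'$ has the same colour and memberships.

*Step 1: $x$ and $x'$ are alike, and $L/x\approx L'/x'$.* Keep $\delta_k$ at $x$ and $x'$, and follow the chains to the roots. We obtain the marked model of $L/x$, with $x_{k+1}=x$ and with an extra link $r\to x$ if $x$ was adjacent to $r$. The point $x$ satisfies $\delta_{k+1}$, and no other successor of $r$ does. So $\Diamond\delta_{k+1}$ detects the extra link, and $x,x'$ are alike.

Cut $\delta_{k+1}$ at the roots. If the resulting marked models are active, use the induction hypothesis. If they are inactive, then $x$ and $x'$ were adjacent to the roots, and we consider the models before this last cut. They are sites with $U=K_x$, $m=r$, the chain as $O$, and exit $x$. They are anchored by $(\gamma_{k+1},\delta_{k+1})$. Their tails arise by keeping $\delta_{k+1}$, so they are equivalent. Theorems 3 and 2 give $L/x\approx L'/x'$.

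*Step 2: the case where $L\setminus x$ is active.* Return to the original models and cut $\delta_k$ at $x$ and $x'$. This gives the models of $L\setminus x$ and $L'\setminus x'$, so both are active. Walk to a point of some $H_j$, step to $x_j$, and descend to $r$. By the definitions above, the copied walk ends at $r'$. The induction hypothesis gives $L\setminus x\approx L'\setminus x'$, and Fact 4 finishes this case.

*Step 3: the case where $L\setminus x$ is inactive.* Then $L'\setminus x'$ is inactive too. So $x\to x_k$ is the only one-way link from $K$, and one formula $\chi$ defines $x$ and $x'$ in the original models. By Step 1, it suffices to show $S(x)\cong S(x')$. Let $(J,x)\equiv(J',x')$ result from keeping $\delta_k$.

For a non-leaf neighbour $a$ of $x$, consider this experiment: keep $\chi$ at $a$, step to $x$, and keep $\delta_k$. Its result is $(J,x)$ with all links from $a$ deleted except $a\to x$.

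- If $a\notin K_x$, then $a$ is unreachable in $J$, and the result is equivalent to $(J,x)$.
- If $a\in K_x$, the same result is obtained from $(J,x)$ by walking to $a$, keeping $\delta_{k+1}$, and stepping to $x$. This deletes a link, so by Fact 2 the result is not equivalent to $(J,x)$.

The non-leaf neighbours are the successors of $x$ satisfying $\neg\delta_k\land\Diamond\neg\chi$, and the outcome of the experiment is $\equiv$-invariant. So one formula selects, at both $x$ and $x'$, the point $x_k$ and the non-leaf neighbours outside $K_x$. Keep it.

We obtain sites with $m=x$, $t=0$ and exit $x_k$. Here $O$ consists of $K_x$ and the chain, and $U$ is $K-K_x$ without the leaves adjacent to $x$. These sites are anchored by $(\gamma_k,\delta_k)$ and have tails $J$ and $J'$. Theorems 3 and 2 give $S(x)\cong S(x')$. ∎

### 6.2 A Cycle That Shows a Junction

Call a cycle *mixed at $y$* if the two neighbours of $y$ on the cycle have different colours. The next result allows leaves.

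**Theorem 5.** *Let $\mathcal M$ and $\mathcal M'$ be networks with $(\mathcal M,y)\equiv(\mathcal M',y')$. If some cycle of $\mathcal M$ is mixed at $y$, then the two networks with their leaves removed are isomorphic, with $y\mapsto y'$.*

*Proof.* Choose a literal $\sigma$ separating the two neighbours of $y$ on the cycle. Keep $\sigma$ at $y$ and $y'$. What remains reachable is $y$ and the components of $\mathcal M-y$ that contain a $\sigma$-neighbour of $y$. This is a marked model with root $y$ and $k=0$, where $H_0$ is the set of former $\neg\sigma$-neighbours of $y$ in these components. The cycle makes it active, so the other model is active too. Its free leaves are the leaves of $\mathcal M$ that it contains.

Apply Theorem 4 and restore the edges between $y$ and $H_0$. Up to leaves, we obtain an isomorphism on $y$ together with the components containing a $\sigma$-neighbour. The same argument with $\neg\sigma$ gives a second isomorphism, which in particular matches the components containing no $\sigma$-neighbour. Use the second on those components and the first elsewhere. ∎

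### 6.3 No Mixed Cycles

*Proof of Theorem 1(b).* Isomorphic models have the same theory. For the converse, Theorem 5 lets us assume that neither network has a mixed cycle. Then, for each point $y$, the neighbours of $y$ within one component of $\mathcal M-y$ all have the same colour.

*Splitting the network.* Let $y$ be a junction with a neighbour of colour $c$. Let $P(y,c)$ consist of $y$ and the components of $\mathcal M-y$ in which its neighbours have colour $c$. Choose $P=P(y,c)$ as small as possible, and put $Q=(\mathcal M-P)\cup\{y\}$.

No $z\in P-y$ is a junction. Otherwise $z$ would have a neighbour of a colour $d$ different from that of its neighbours on the side of $y$, and then $P(z,d)\subseteq P-y$ would be smaller.

Take $y'\equiv y$, and define $P'$ and $Q'$ from $y'$ and $c$. Keeping $c$ shows $(P,y)\equiv(P',y')$. So no point of $P'-y'$ is a junction either.

*The small side.* View $\mathcal M$ as a site with $U=P$, $m=y$ and $O=Q-y$, and likewise $\mathcal M'$. Let $\theta$ say that the current point is a junction. Deletion creates no junctions, and $y$ remains a junction by (S5). So $(\theta,\neg c)$ is a common name. There are no free leaves, and Theorem 2 gives $(P,y)\cong(P',y')$.

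*Building an anchor.* Starting again from these sites, we use up $P$ to make an anchor for $Q$. We keep the stages matched by Fact 6. Theorem 2 ensures that Forget and Advance apply on both sides at the same times.

While the root $r$ lies on no cycle of $K$, retire and forget all but one of its neighbours in $K$, and then advance. Each retirement removes an entire component of $K-r$. So the points of $K-r$ always have at least two neighbours in $K$, and $K\ne\{r\}$. Since $K$ shrinks, eventually the root $r=m_t$ lies on a cycle $r,x_1,\dots,x_k$ with $k\ge2$.

Retire $x_1,\dots,x_k$ in order, stopping at the last intermediate model. The copied points are alike, so the links $r\to x_k$ and $r'\to x'_k$ are both present.

Put $\nu_i=\Diamond^{\le i}\theta$, and define $\eta_k$ from $\nu_t$ as in Fact 6. Within $P$, the formula $\theta$ still holds only at $y$. At the roots, keep $\eta_k\lor\nu_t$ if $t>0$, and keep $\eta_k\lor\neg c$ if $t=0$. Then walk back along the path to $y=m_0$. The formulas $\nu_i$ force the copy along the other path. At each $m_i$ with $i<t$, cut $\neg\nu_i\land\Box\nu_i$, adding the conjunct $c$ when $i=0$. This deletes exactly the links from $m_i$ to its retired neighbours.

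*The large side.* What remains reachable is $Q$, the two-way path from $y$ to $r$, and the directed cycle $r\to x_k\to\dots\to x_1\to r$. This is a site with $U=Q$ and initial root $y$. The old root $r$ plays the role of $m$, and the exit is $x_k$. The other model has the same form, with the same $t$ and an isomorphic tail.

As long as $y$ keeps a link into $Q$, it satisfies $\theta$. Then $r\vDash\nu_t$, while $x_2\nvDash\nu_t$, because the nearest junction is $t+2$ steps from $x_2$. So both sites are anchored by
$$\bigl(\top,\ \Box^{k-2}(\neg\nu_t\land\Box\Box\nu_t)\bigr).$$
Theorems 3 and 2 give $(Q,y)\cong(Q',y')$. Gluing the two isomorphisms at $y$ proves $\mathcal M\cong\mathcal M'$. ∎

## 7. Consequences and Limits

Li proves that $\mathrm{S}_d\mathrm{ML}$ is strictly less expressive than hybrid logic with the binder, and suggests using d-bisimulation to shrink models [1]. The following shows how little room there is for either phenomenon in comparisons between leafless networks.

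**Corollary 1.** *On leafless networks with a junction, $\mathrm{S}_d\mathrm{ML}$ theories separate the same pairs of models as first-order theories. No point of such a network is d-bisimilar to a point of a smaller leafless network.*

**Corollary 2.** *Deciding whether two leafless networks have the same theory is polynomial-time equivalent to graph isomorphism, even with one atom.*

*Proof.* Theorem 1 reduces the problem to isomorphism of coloured graphs, which is polynomial-time equivalent to graph isomorphism. Conversely, given a nonempty graph, add two points adjacent to each other and to all old points. Make $p$ true at just one of the new points. The result is a leafless network with a junction, and the construction preserves and reflects isomorphism. ∎

For every $k$, Cai, Fürer and Immerman give non-isomorphic graphs that agree on all $k$-variable first-order sentences with counting [12]. The construction above preserves this agreement. So $\mathrm{S}_d\mathrm{ML}$ separates networks that any given one of these counting logics cannot.

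**Example 1 (Leaves and directed links).** Suppose a point $\ell$ has exactly one successor, different from $\ell$. Add a copy $\ell^*$ with the same colour, successor and predecessors. Old points keep their theories, and $\ell^*$ gets that of $\ell$. This follows by induction on formulas, for all such models at once. A cut elsewhere treats $\ell$ and $\ell^*$ alike, and a cut at either of them deletes nothing or leaves a dead end.

Duplicating a leaf shows that Theorem 1(b) fails if leaves are allowed. It also fails for strongly connected directed graphs whose underlying undirected graphs are leafless. For this, take three differently coloured points with $r\to\ell\to u\to r$ and $r\to u$, and duplicate $\ell$.

## 8. Related Work

The logic and d-bisimulation are due to Li [1]. So is the idea of recognizing a point by a cut made there. He uses it to define particular configurations with dead ends and, following Blackburn and Seligman [7], to build spy points. In those arguments the formula prescribes a model with convenient markers. Here the graph and its valuation are given, and the markers must be made from the links under investigation. I know of no earlier description of d-bisimulation in terms of isomorphism on a comparable class.

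Aucher, van Benthem and Grossi [2] show that sabotage modal logic counts successors and defines cycles of each length. That logic, like the local sabotage logic of Areces, Fervari and Hoffmann [3], can delete an individually chosen link. Ghosh, Gupta and L. Li [4] give polynomial-space algorithms for bisimilarity in several model-changing logics. Memory logics [5] and poison modal logic [6] can mark points without deleting links. Neither individual choice nor harmless marking is a primitive of $\mathrm{S}_d\mathrm{ML}$.

Fact 1 is the usual Hennessy–Milner argument [8]. The counting in Section 3 is in the style of classical graph reconstruction, particularly Kelly [9], Bondy [10] for separable graphs, and Manvel [11] for sets of cards. No theorem from those papers is assumed.

## 9. Summary and Further Directions

On finite connected simple undirected graphs without leaves, local definable deletion has two behaviours. Without a junction it reveals only the colours in use. With a junction it reveals the isomorphism type among such graphs.

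Theorem 1 concerns whole networks. It does not assert that every pair of equivalent points is matched by an isomorphism, and the proof gives no useful bound on the size of a separating formula.

**Open Problem.** Can two non-isomorphic leafless networks with junctions always be separated by a formula of polynomial size?

For networks with leaves, we have proved only Theorem 5 and the obstruction in Example 1. The anchor of Section 6.3 needs a cycle, so trees in particular require another argument.

**Open Problem.** Is duplication of leaves the only way for non-isomorphic networks with junctions to have the same theory?
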